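# Instance-Optimal Sparse Linear Bandits and the Price of an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware regret bounds for sparse linear bandits on the unit sphere grow like $\sqrt{dV}$, where $d$ is the dimension and $V$ is the total noise variance. They were introduced under the assumption $\|\theta^*\|_2=1$, which looks like a normalization. We show that it decides whether instance-optimal learning is possible.

Under this assumption, one efficient algorithm matches, for every parameter, the best learner that is told the magnitudes of its entries within a factor of two. The match is up to logarithms and an additive $\sqrt V$, and we give the rate explicitly. For a fixed $s$-sparse parameter, the leading term is the dimension-free $s\sqrt V$, even under constant noise.

If one only assumes $\|\theta^*\|_2\le1$, no such algorithm exists: for unit noise and horizon $T\ge d^2$, the best competitive ratio is $\widetilde\Theta(d^{1/3})$. We determine this ratio for every horizon and every precision to which the norm is known.

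## 1 Introduction

In a linear bandit on the sphere, an agent plays unit vectors $x_1,\dots,x_T\in\mathbb R^d$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma_t^2)$. Let $V=\sum_t\sigma_t^2$ and $\sigma=\max_t\sigma_t$. For an $s$-sparse parameter and unknown variances, Dai, Wang and Du (2023) obtained regret

$$\widetilde O\big((s^{2.5}+s\sqrt d)\sqrt V+s^3\big).$$

The dimension leaves this bound only when the noise is almost absent.

Their model fixes $\|\theta^*\|=1$, whereas most of the literature assumes $\|\theta^*\|\le 1$. On the sphere, the norm is also the optimal reward, so the first model tells the agent something that the second does not.

**Motivating Example (A Hidden Third Coordinate).** Suppose the noise has unit variance and the agent has learned two large coordinates. A third one, of size $\alpha$, may be hiding among the other $d-2$. If the norm is known, its presence shows up as a reward shortfall of about $\alpha^2/2$, which the agent can notice without changing its action. If the norm is unknown, the agent has to probe the other coordinates. This costs regret of order $d/\alpha^2$ even when nothing is there.

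The example suggests the following question.

> ***For an individual parameter, how much regret is really due to the dimension, and must the agent know the norm in order to pay no more than that?***

### 1.1 Our Contributions

The answer is expressed through the following quantity.

**Definition 1.** Let $\theta$ be a unit vector whose nonzero entries have magnitudes $a_1\ge\dots\ge a_s>0$. Put $m_k=\sum_{i\ge k}a_i^2$. The *complexity* of $\theta$ is $\Psi=\Psi_{\rm est}+\Psi_{\rm search}$, where

$$\Psi_{\rm est}=\sum_{i\le s}\min\big\{Ta_i^2,\ ia_i^2+\sqrt V\big\},\qquad \Psi_{\rm search}=\max_{k\le s}\ \min\Big\{Tm_k,\ \frac{d\sigma^2}{a_k^2},\ \frac{\sqrt{dVm_k}}{a_k}\Big\}.$$

The first term pays for learning the values of the entries and does not involve $d$. The second pays for finding their positions. We prove three results.

1. **An upper bound for a known norm (Theorem 5).** One efficient algorithm has regret $\widetilde O(\Psi(\theta^*))$ for every unit $\theta^*$, without knowing the sparsity, magnitudes or variances. Directly from the definition,
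$$\Psi\le s\sqrt V+s+\min\big\{d\sigma^2/a_s^2,\ \sqrt{sdV}\big\}.$$
Apart from logarithms, the dimension therefore enters only through a burn-in cost. Exact sparsity is not needed. For example, $a_i\asymp 1/i$ and unit noise give $\Psi\asymp d^{1/3}T^{2/3}$ for $d\le T\le d^4$.

2. **A matching lower bound for every parameter (Theorem 6).** Up to logarithms and an additive $\sqrt V$, regret $\Psi$ is unavoidable for a learner told every magnitude within a factor of two. The additive term is needed only in small caps around the signed basis vectors.

3. **The price of an unknown norm (Theorem 9).** Suppose the noise has unit variance and the norm is only known to lie in $[1-\gamma,1]$. The best achievable ratio between regret and $\Psi$ is
$$\widetilde\Theta\Big(1+\min\big\{d^{1/3},\ (T/d)^{1/3},\ \gamma^2T/d\big\}\Big).$$

**Table 1.** Regret bounds, with logarithms omitted.

| Result | Norm | Variances | Regret |
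|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | $\le1$ | unit | $\sqrt{sdT}$ |
| Zhao et al. (2023) | $\le1$ | unknown | $d\sqrt V+d$ |
| Dai et al. (2023) | $=1$ | unknown | $(s^{2.5}+s\sqrt d)\sqrt V+s^3$ |
| **Theorem 5** | $=1$ | unknown | $\Psi$ |
| **Theorem 7** | $\le 1$ | unknown | $\Psi+\sqrt{dV}$ |
| **Theorem 9**, $T\ge d^2$ | $\le1$ | unit | $d^{1/3}\Psi$, with the factor optimal |

### 1.2 Related Work

**Sparse Linear Bandits.** Dimension-free $s\sqrt T$ bounds are known under parameter noise (Carpentier and Munos, 2012) and on the hypercube (Lattimore et al., 2015). Closest to our upper bound, Hao et al. (2020) obtain a dimension-free leading term by recovering the support first, given a known lower bound on the smallest nonzero entry. We assume no such bound. Our results determine what it costs to do without one.

**Variance-Aware Bandits.** Dai et al. (2023) alternate between exploring and committing at halving scales, and we follow that outline. Their algorithm already uses the known norm to skip exploration, but their analysis draws no instance-dependent gain from it. Zhao et al. (2023) treat dense parameters. Zhao et al. (2026) refine the dependence of simple regret on revealed variances, whereas we refine the dependence on the parameter.

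**Adaptation and Known Optimal Values.** Knowing the optimal reward helps in finite-armed bandits (Bubeck et al., 2013) and permits adaptation to smoothness (Locatelli and Carpentier, 2018). Without it, one meets Pareto trade-offs (Lattimore, 2015; Zhu and Nowak, 2022). Proposition 8 is an argument of this kind. The conflict between oracle behavior and worst-case risk is also classical in sparse estimation (Leeb and Pötscher, 2008).

**Techniques.** Our probes are simultaneous perturbations (Spall, 1992), and our norm-free test is related to detection from linear measurements (Arias-Castro, 2012). The lower bounds adapt standard arguments for the sphere (Rusmevichientong and Tsitsiklis, 2010; Lattimore and Szepesvári, 2020, Chapter 24) and for adaptive sensing (Arias-Castro et al., 2013). They also use a swapping argument in the spirit of Simchowitz et al. (2017).

## 2 Problem Setup

**Notations.** Norms are Euclidean. The vector $x_U$ is $x$ with its coordinates outside $U$ set to zero. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(2dT/\delta)$, where $\delta$ is the failure probability.

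The noises are independent centered Gaussians. Their variances are fixed in advance and satisfy $\sum_t\sigma_t^2\le V$ and $\max_t\sigma_t\le\sigma$, where we may assume $V\le\sigma^2T$. Any $n$ rounds have total variance at most

$$v(n)=\min\{V,n\sigma^2\}.$$

For $\gamma\in[0,1]$, let $\Theta_\gamma=\{\theta\ne0:1-\gamma\le\|\theta\|\le1\}$. The model of Dai et al. (2023) is $\Theta_0$.

**Definition 2 (Regret).** With $\nu=\|\theta^*\|$ and $\theta=\theta^*/\nu$,

$$\mathcal R_T=\sum_{t\le T}\big(\nu-\langle x_t,\theta^*\rangle\big)=\frac\nu2\sum_{t\le T}\|x_t-\theta\|^2 .$$

Dividing the feedback by $\nu$ gives the *normalized problem*, with unit parameter $\theta$, noise levels $(V/\nu^2,\sigma/\nu)$ and regret $\mathcal R_T/\nu$. We define $\Psi(\theta^*)$ as $\nu$ times the complexity of the normalized problem.

## 3 Framework and Analysis

Put $L=\lceil11\ln(2dT/\delta)\rceil$ and $\kappa=1/(40\sqrt L)$. The framework takes a *tester*, which decides whether an action is close to optimal, and a *floor* $\lambda\in[0,1/12]$, below which it stops searching. It halts after round $T$.

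**Algorithm 1 (Search, Refine and Test).**

1. Set $w\gets e_1$ and $\epsilon\gets2$.
2. While $9\epsilon^2\ge\lambda$, set $w\gets\text{Halve}(w,\epsilon)$ and $\epsilon\gets\epsilon/2$.
3. Let $S=\{i:|w_i|>2\epsilon\}$. If $\|w_{S^c}\|>2\epsilon$, play $w$ in all remaining rounds.
4. Otherwise restrict the actions to $\mathbb R^S$. Run the loop of line 2 there, with floor $0$ and tester SlopeTest, starting from $(w_S/\|w_S\|,\,3\epsilon)$.

**Algorithm 2 (Subroutines).**

- **Pair**$(w,\epsilon,\xi)$, for a sign vector $\xi$ supported on $U$. Let
$$z=\frac{\epsilon}{2\sqrt{|U|}}\big(\xi-\langle\xi,w\rangle w\big),\qquad N=\sqrt{1+\|z\|^2}.$$
Play $(w+z)/N$ and $(w-z)/N$, receiving $r^+$ and $r^-$. Return $p=N(r^++r^-)/2$ and $q=N\sqrt{|U|}\,(r^+-r^-)/\epsilon$.

- **Probe**$(w,\epsilon,U,n)$. Call Pair $n$ times with independent uniform signs on $U$. Return the average of $p\,w_U+q\,\xi$.

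- **Halve**$(w,\epsilon)$. For $n=1,2,4,\dots$, compute $\hat\theta=\text{Probe}(w,\epsilon,[d],n)$, and then do the following for each power of two $b<2d$:
  - Let $U$ hold the $\min\{b,d\}$ largest coordinates of $\hat\theta$ in magnitude.
  - Compute $y=\text{Probe}(w,\epsilon,U,n)$ and $x=y/\|y\|$, skipping this $b$ if $y=0$.
  - If $\|x-w\|\le2\epsilon$, call the tester on $(x,\epsilon,n)$. If it accepts, return $x$.

- **ValueTest**$(x,\epsilon,n)$. Play $x$ for $L$ batches of $n$ rounds. Accept if every batch has average feedback at least $1-\epsilon^2/8$.

- **SlopeTest**$(x,\epsilon,n)$. In each of $L$ batches, draw one uniform sign vector $\xi$ on all available coordinates and call Pair$(x,\epsilon,\xi)$ $n$ times. Accept if the averages satisfy $|\bar q|<\epsilon\bar p/4$ in every batch.

Only ValueTest is affected by rescaling the feedback. We can therefore analyze the framework in the normalized problem.

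### 3.1 Main Difficulties and Technical Overview

Halving the error $\epsilon$ involves two tasks. The agent must *locate* all entries except a tail of mass well below $\epsilon^2$, and it must *refine* their values.

Doing both with probes in $\mathbb R^d$ would cost at least $d\sigma^2/\epsilon^2$ under constant noise, which grows as $\epsilon$ shrinks. But locating only needs accuracy comparable to the smallest relevant entry. We therefore use the $d$-dimensional probe only to rank coordinates, and we refine inside the top-ranked set.

The agent knows neither how long to probe nor how many coordinates to keep. It tries all dyadic choices and lets the tester decide. All knowledge of the norm is thus confined to the tester. Both testers require a unanimous vote of their batches, so by symmetry of the noise they are sound without any variance estimate.

### 3.2 Analysis of the Framework

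**Definition 3.** A tester has *dimension $D$ at radius $\epsilon$* if each call on $(x,\epsilon,n)$ uses at most $2Ln$ rounds and plays within distance $\epsilon/2$ of $x$, and if, given the past, the following hold with probability at least $1-\delta/T$.

- *Soundness:* it rejects if $\|x-\theta\|>\epsilon/2$.
- *Completeness:* it accepts if $\|x-\theta\|\le\kappa\epsilon$ and $Dv(n)\le\kappa^2\epsilon^4n^2$.

The cost of the entries missed below the floor is

$$M_\lambda=T\min\Big\{\lambda,\ \sum_{i:\,a_i^2\le\lambda}a_i^2\Big\}.$$

**Theorem 4.** Suppose the tester has dimension $D$ at every radius $\epsilon\le 2$ with $9\epsilon^2\ge\lambda$. In the normalized problem, with probability at least $1-\delta$,

$$\mathcal R_T\le\widetilde O\Big(\Psi+\min\big\{D\sigma^2/\lambda,\ \sqrt{DV}\big\}\Big)+M_\lambda ,$$

where the minimum means $\sqrt{DV}$ if $\lambda=0$.

**Remark.** Searching and refining cost only $\Psi$. Any further loss comes from testing or from the floor.

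*Proof sketch.* At radius $\epsilon$, let $k$ be the last index whose tail mass $m_k$ is not negligible compared with $\epsilon^2$. Ranking succeeds at accuracy $a_k/5$, and its cost is charged to the $k$-th term of $\Psi_{\rm search}$. Refinement is charged to $\Psi_{\rm est}$. Only logarithmically many radii matter. Appendix B has the full proof.

## 4 Applications of the Proposed Framework

### 4.1 Instance-Optimal Algorithm for a Known Norm

ValueTest has dimension $1$ whenever $\gamma\le\epsilon^2/16$ (Lemma 11). This gives our main upper bound.

**Theorem 5.** Let $\gamma\le1/1728$, and run Algorithm 1 with ValueTest and $\lambda=144\gamma$. For every $\theta^*\in\Theta_\gamma$, with probability at least $1-\delta$,

$$\mathcal R_T\le\widetilde O(\Psi(\theta^*))+M_\lambda .$$

In particular, $\mathcal R_T=\widetilde O(\Psi(\theta^*))$ when $\gamma=0$.

To state optimality, let $\mathcal N(\theta)$ be the set of unit vectors whose $i$-th largest magnitude lies in $[a_i/2,2a_i]$ for every $i$, with $a_i=0$ for $i>s$. The *informed regret* is

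$$\mathfrak R^\star(\theta)=\sup_{(\sigma_t)}\ \inf_{\text{policy}}\ \sup_{\theta'\in\mathcal N(\theta)}\mathbb E_{\theta'}\mathcal R_T .$$

The outer supremum is over variance sequences with levels $(V,\sigma)$. The policy may depend on both the magnitudes and the variances.

**Theorem 6.** For $d\ge2$ and every unit vector $\theta$,

$$\Psi(\theta)\le C\ln^2(es)\,\mathfrak R^\star(\theta)+\sqrt V .$$

The term $\sqrt V$ can be dropped if $1-a_1^2\ge\sqrt V/(2T)$.

The function $\Psi$ stays within a factor of four of $\Psi(\theta)$ on $\mathcal N(\theta)$. Under the last condition, Theorem 5 with $\delta=1/T$ therefore gives $\mathfrak R^\star=\widetilde\Theta(\Psi)$, attained by a single algorithm.

*Proof sketch.* We use three priors that preserve the norm. Rotating pairs of coordinates gives the $\sqrt V$ terms. A small spherical perturbation gives the terms $ia_i^2$. Randomly signing and permuting the tail gives $\Psi_{\rm search}$. Both theorems are proved in Appendix C.

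### 4.2 Optimal Trade-off for an Unknown Norm

SlopeTest needs no knowledge of the norm, but it has dimension $d$.

**Theorem 7.** Run Algorithm 1 with SlopeTest and any floor $\lambda\in[0,1/12]$. For every $\theta^*$ of norm $\nu>0$, with probability at least $1-\delta$,

$$\mathcal R_T\le\widetilde O\Big(\Psi(\theta^*)+\min\big\{d\sigma^2/(\nu\lambda),\ \sqrt{dV}\big\}\Big)+\nu M_\lambda .$$

A high floor makes testing cheap but risks missing an entry. No policy escapes this conflict.

**Proposition 8.** Let $\sigma_t\equiv1$ and $0<\gamma\le1/2$. Suppose a policy has expected regret at most $R$ at a vector $\theta_0$ of norm $1-\gamma$ with $s<d$ nonzero entries. If

$$0<\alpha^2\le\min\Big\{\gamma,\ \frac{d-s}{16R}\Big\},$$

then its expected regret is at least $T\alpha^2/16$ at some $\theta_0\pm\alpha e_i\in\Theta_\gamma$ with $i$ outside the support of $\theta_0$.

Take $\gamma=1/2$, bounded $s$ and large $T$. A policy with regret $\widetilde O(\sqrt{dT})$ on all $(s+1)$-sparse parameters must then pay $\widetilde\Omega(\sqrt{dT})$ at *every* $s$-sparse parameter of norm $1/2$. With a known norm, Theorem 5 has the same worst-case guarantee and a leading term of only $\widetilde O(\sqrt T)$ at each fixed parameter.

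**Theorem 9.** Let $d\ge3$, $\sigma_t\equiv1$ and $\gamma\in[0,1]$. Then

$$\inf_{\text{policy}}\ \sup_{\theta^*\in\Theta_\gamma}\frac{\mathbb E_{\theta^*}\mathcal R_T}{\Psi(\theta^*)}=\widetilde\Theta\Big(1+\min\big\{d^{1/3},\ (T/d)^{1/3},\ \gamma^2T/d\big\}\Big).$$

The lower bound holds without logarithmic losses.

*Proof sketch.* Let $\gamma=1$ and $T\ge d^2$. A policy that pays $R$ on an easy instance has ratio about $R/\sqrt T$ there. It then overlooks an entry with $\alpha^2\asymp d/R$ and pays $dT/R$ on an instance of complexity $O(R)$. The two ratios balance at $R=d^{1/3}\sqrt T$, and a suitable floor achieves this balance on all instances at once. Appendix D has the proofs for this subsection.

## 5 Conclusion

On the sphere, regret splits into a dimension-free cost of estimation and a cost of search. With a known norm, one variance-aware algorithm pays only these two costs on every instance. With only an upper bound on the norm, adapting to the instance costs a factor $\widetilde\Theta(d^{1/3})$ at long horizons. We have not optimized the logarithms, and it remains open whether a known norm permits a constant competitive ratio.

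## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- E. Arias-Castro. Detecting a vector based on linear measurements. *Electronic Journal of Statistics*, 2012.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.
- S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- A. Carpentier, R. Munos. Bandit theory meets compressed sensing for high dimensional stochastic linear bandit. *AISTATS*, 2012.
- Y. Dai, R. Wang, S. S. Du. Variance-aware sparse linear bandits. *ICLR*, 2023.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Lattimore, K. Crammer, C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*, 2015.
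- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Leeb, B. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 2008.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 1992.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*, 2023.
- H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, Q. Gu. Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.
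- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

# Supplementary Materials

## A Concentration of the Probes and Testers

Appendices A and B concern the normalized problem. We append noiseless rounds after round $T$, so that the last call can finish. Given the past, each call of Probe or of a tester occupies a fixed block of rounds with fixed variances.

A centered sub-Gaussian variable with variance proxy $\omega$ exceeds $\sqrt{2L\omega}$ in magnitude with probability at most $2e^{-L}$. By the choice of $L$, each of $2de^{-L}$, $4Le^{-L}$ and $(29/32)^L$ is at most $\delta/T$.

In Pair, $\|z\|\le\epsilon/2\le1$. Hence $N\le\sqrt2$, and both actions are within $\epsilon/2$ of $w$. Put $u=\theta-\langle w,\theta\rangle w$, so that $\|u\|\le\|w-\theta\|$. Then

$$p=\langle w,\theta\rangle+\frac N2(\eta^++\eta^-),\qquad q=\langle\xi,u\rangle+\frac{N\sqrt{|U|}}{\epsilon}(\eta^+-\eta^-).\tag{1}$$

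**Lemma 10.** If $\|w-\theta\|\le\epsilon\le2$, then with probability at least $1-\delta/T$ the output $y$ of Probe satisfies

$$\max_{i\in U}|y_i-\theta_i|^2\le2L\Big(\frac{\epsilon^2}n+\frac{16|U|\,v(n)}{\epsilon^2n^2}\Big).$$

*Proof.* By (1), the error $pw_i+q\xi_i-\theta_i$ is the sum of $\xi_i\sum_{l\in U\setminus\{i\}}\xi_lu_l$ and a noise term. The first part is sub-Gaussian with proxy $\epsilon^2$. Given $\xi$, the second is Gaussian, and the coefficients of $\eta^\pm$ have squares at most $8|U|/\epsilon^2$.

Average over the $n$ independent pairs, use $v(2n)\le2v(n)$, and take a union bound over $i$. ∎

**Lemma 11.** Let $\epsilon\le2$. SlopeTest in $\mathbb R^d$ has dimension $d$. ValueTest has dimension $1$ if $\theta^*\in\Theta_\gamma$ and $\gamma\le\epsilon^2/16$.

*Proof. ValueTest.* If $\|x-\theta\|>\epsilon/2$, the unnormalized mean feedback $\nu(1-\|x-\theta\|^2/2)$ is below $1-\epsilon^2/8$. Each batch then passes with probability at most $1/2$, which gives soundness.

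Under the completeness conditions, with probability at least $1-2Le^{-L}$ every unnormalized batch average is at least

$$(1-\gamma)\big(1-\kappa^2\epsilon^2/2-\sqrt{2L}\,\kappa\epsilon^2\big)\ge1-\gamma-0.04\epsilon^2\ge1-\epsilon^2/8 .$$

*SlopeTest.* Use (1) with $w=x$, and suppose $\|x-\theta\|>\epsilon/2$. We claim that, with probability at least $3/16$,

$$|\langle\xi,u\rangle|\ge\epsilon\langle x,\theta\rangle/4 .$$

This is immediate if $\langle x,\theta\rangle\le0$. Otherwise $\|u\|/\langle x,\theta\rangle$ is the tangent of the angle between $x$ and $\theta$, so it exceeds $\epsilon/2$. Since $\mathbb E\langle\xi,u\rangle^4\le3\|u\|^4$, the Paley–Zygmund inequality gives $|\langle\xi,u\rangle|\ge\|u\|/2$ with probability at least $3/16$. The claim follows.

For such a $\xi$, one of $\pm\bar q-\epsilon\bar p/4$ is Gaussian with nonnegative mean. Each batch therefore fails with probability at least $3/32$, which gives soundness.

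Under the completeness conditions, $\bar q$ is centered with proxy $5\kappa^2\epsilon^2$. Also $\bar p$ has mean at least $1-2\kappa^2$ and proxy $16\kappa^2$. With probability at least $1-4Le^{-L}$, all batches have $|\bar q|\le0.08\epsilon$ and $\bar p\ge0.85$, so the test accepts. ∎

## B Omitted Proof in Section 3.2 (Analysis of the Framework)

We first record two bounds:

$$\Psi_{\rm est}\ge\min\{T,1+\sqrt V\}\ge1,\qquad \min\{Tm_j,\ jm_j+j\sqrt V\}\le2\Psi_{\rm est}\quad(j\le s).\tag{2}$$

The first holds because the $i$-th summand of $\Psi_{\rm est}$ is at least $a_i^2\min\{T,1+\sqrt V\}$. For the second, the summands with $i\ge j$ give $\min\{T,j\}m_j\le\Psi_{\rm est}$. If $Ta_j^2\ge\sqrt V$, the first $j$ summands give $j\sqrt V\le\Psi_{\rm est}$. Otherwise those with $i\ge j$ give $Tm_j\le\Psi_{\rm est}$.

At most $T$ calls of Probe or of a tester begin by round $T$. We work on the event, of probability at least $1-\delta$, that all their guarantees hold. By soundness and induction, $\|w-\theta\|\le\epsilon$ holds throughout line 2.

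**Lemma 12.** If $\|w-\theta\|\le\epsilon\le 2$, each round of Halve$(w,\epsilon)$ has regret at most $7\epsilon^2$. Its total regret up to round $T$ is

$$\widetilde O\big(\Psi+\min\{D\sigma^2/\epsilon^2,\sqrt{DV}\}\big).$$

*Proof.* Every action is within $3.5\epsilon$ of $\theta$, which gives the first claim.

Let $\zeta=\kappa\epsilon/4<1$, and let $k$ be the largest index with $m_k>\zeta^2$. Put

$$j=k+\big\lfloor m_k/(2a_k^2)\big\rfloor .$$

Then $m_j\ge m_k/2>0$, so $j\le s$. Moreover,

$$m_k/a_k^2\le2j,\qquad \epsilon^2\le CLm_j\le CLm_k.\tag{3}$$

At most $k-1+4m_k/a_k^2\le9j$ entries of $\theta$ have magnitude at least $a_k/2$. Let $b$ be the least power of two with $b\ge\min\{9j,d\}$, so that $b\le18j$.

Iteration $n$ of Halve returns if three conditions hold:

- (a) the $d$-dimensional probe has coordinate errors at most $a_k/5$;
- (b) the probe for this $b$ has squared coordinate errors at most $\zeta^2/(18j)$;
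- (c) $Dv(n)\le\kappa^2\epsilon^4n^2$.

To see this, note that by (a) the $k$ largest entries of $\theta$ have $|\hat\theta_i|\ge4a_k/5$, and at most $9j$ coordinates have this property. So $U$ contains the $k$ largest entries. By (b), $\|y-\theta\|\le\zeta+\sqrt{m_{k+1}}\le2\zeta$. Hence $\|x-\theta\|\le4\zeta=\kappa\epsilon$ and $\|x-w\|\le2\epsilon$. By (c), the tester accepts.

Define $\phi(A)=\min\{A\sigma^2,\sqrt{AV}\}$, so that $n\ge\phi(A)$ implies $Av(n)\le n^2$. By Lemma 10 and (3), conditions (a)–(c) hold as soon as

$$n\ge n_0:=CL^2\Big[j+\phi\Big(\frac{d}{\epsilon^2a_k^2}\Big)+\phi\Big(\frac{j^2}{\epsilon^4}\Big)+\phi\Big(\frac D{\epsilon^4}\Big)\Big].$$

Iteration $n$ takes $O(L^2n)$ rounds. The regret is thus at most $7\epsilon^2\min\{T,CL^2n_0\}$. Up to a power of $L$, this is at most

$$\min\{T\epsilon^2,\ j\epsilon^2+j\sqrt V\}+\min\Big\{T\epsilon^2,\ \frac{d\sigma^2}{a_k^2},\ \frac{\epsilon\sqrt{dV}}{a_k}\Big\}+\min\Big\{\frac{D\sigma^2}{\epsilon^2},\ \sqrt{DV}\Big\}.$$

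By (2) and (3), the first term is $O(L\Psi_{\rm est})$ and the second is $O(L\Psi_{\rm search})$. ∎

**Proof of Theorem 4.** In line 2, there are $O(L)$ radii with $\epsilon^2\ge1/T$. All smaller radii together contribute at most $7\le7\Psi$. Lemma 12 and $9\epsilon^2\ge\lambda$ give the required bound for this line.

If the loop ends, then $9\epsilon^2<\lambda$ and $\|w-\theta\|\le\epsilon$. Consequently $|\theta_i|>\epsilon$ on $S$, and $\theta_i^2\le9\epsilon^2<\lambda$ off $S$.

Suppose $\|w_{S^c}\|>2\epsilon$. Then $\epsilon^2<\|\theta_{S^c}\|^2\le\sum_{a_i^2\le\lambda}a_i^2$. Playing $w$ costs at most $T\epsilon^2\le M_\lambda$.

Otherwise $\|\theta_{S^c}\|^2\le9\epsilon^2<\lambda\le1/12$, and so $\|\theta_S\|\ge0.95$. Restricting to $S$ loses

$$T(1-\|\theta_S\|)\le T\|\theta_{S^c}\|^2\le M_\lambda .$$

The normalizations of $w_S$ and $\theta_S$ are within $2\epsilon/\|\theta_S\|\le3\epsilon$ of each other, so line 4 starts with a valid radius.

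Apply Lemmas 11 and 12 to the normalized restricted problem, in which the ambient dimension and $D$ both equal $|S|$. Its estimation complexity is $O(\Psi_{\rm est})$. Its search and testing terms are $O(|S|\sqrt V)$. The regret of line 4 relative to $\theta_S$ is therefore $\widetilde O(\Psi_{\rm est}+|S|\sqrt V)$, and it is also at most $63T\epsilon^2$. Finally,

$$\min\{T\epsilon^2,|S|\sqrt V\}\le\sum_{i\in S}\min\{T\theta_i^2,\sqrt V\}\le\Psi_{\rm est}.\qquad∎$$

## C Omitted Proofs in Section 4.1 (Known Norm)

**Proof of Theorem 5.** If $9\epsilon^2\ge144\gamma$, then $\gamma\le\epsilon^2/16$. So Theorem 4 applies with $D=1$. Its testing term is at most $\sqrt V$. This is absorbed into $\Psi$ by (2), because the regret never exceeds $2T$. ∎

For the lower bound, we may assume $\theta=a=(a_1,\dots,a_d)$. Both $\pm a$ belong to $\mathcal N(a)$, so the first round alone gives $\mathfrak R^\star\ge1$. Any unit vector with $|\theta_i|\in[a_i/2,2a_i]$ for all $i$ belongs to $\mathcal N(a)$.

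If the first $n$ variances equal $\varsigma^2>0$, the chain rule gives, for the histories of these rounds,

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\frac1{2\varsigma^2}\,\mathbb E_\theta\sum_{t\le n}\langle x_t,\theta-\theta'\rangle^2 .\tag{4}$$

We combine this with Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 13 (Estimation under noise).** $\mathfrak R^\star\ge c\sum_{i\ge2}\min\{Ta_i^2,\sqrt V\}$.

*Proof.* Assume $V>0$, and let every variance be $V/T$. For $2l\le s$, put

$$\beta_l^2=\min\{a_{2l}^2/16,\ \sqrt V/(4T)\}.$$

Fix a rotated copy of the pair $(a_{2l-1},a_{2l})$ at distance $2\beta_l$ from it. Form $\theta$ by choosing the original or the copy uniformly and independently for each $l$. Then $\theta\in\mathcal N(a)$.

Let $z_l$ be the unit vector along the difference of the two choices. These vectors are orthonormal. The two choices have equal norms, so $\langle\theta,z_l\rangle=\pm\beta_l$.

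Let $\ell_l=\sum_t\langle x_t-\theta,z_l\rangle^2$, and suppose $\mathbb E\ell_l\le T\beta_l^2/4$. Then $\mathbb E\sum_t\langle x_t,z_l\rangle^2\le2.5T\beta_l^2$. By (4), switching the $l$-th choice has average divergence at most $5T^2\beta_l^4/V\le5/16$. Its average total variation is thus below $0.4$.

It follows that $\langle\theta,z_l\rangle\sum_t\langle x_t,z_l\rangle\le0$ with probability at least $0.3$. On that event $\ell_l\ge T\beta_l^2$, a contradiction.

Hence $\mathbb E\mathcal R_T\ge\frac18\sum_lT\beta_l^2$. The claim follows from $a_{2l}\ge a_{2l+1}$. ∎

**Lemma 14 (Estimation without noise).** $\sum_j\min\{T,j\}a_j^2\le C\ln^2(es)\,\mathfrak R^\star$.

*Proof.* Let all variances be zero, and fix $2\le j\le s$. Let $F$ be the $(j-1)$-dimensional space of vectors supported on $[j]$ and orthogonal to $a$. Draw $g$ uniformly from its unit sphere, and put

$$\theta=\sqrt{1-\rho^2}\,a+\rho g,\qquad \rho^2=\frac{ja_j^2}{256\ln(ej)} .$$

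The spherical cap bound $\Pr(|g_i|>y)\le2e^{-(j-1)y^2/2}$ gives

$$\Pr(\rho\|g\|_\infty>a_j/4)\le2j(ej)^{-4}<1/8.$$

Thus $\theta\in\mathcal N(a)$ with probability at least $7/8$.

Consider a round $t\le1+(j-1)/8$. Each earlier observation reveals the component of $g$ along the projection of that action onto $F$. When this direction is not new, reveal a new one for free.

By rotational invariance and induction, the unrevealed part $g^\perp$ is, given the history, uniform on a centered sphere in the unrevealed subspace. Moreover, $\mathbb E(1-\|g^\perp\|^2)=(t-1)/(j-1)\le1/8$.

By Markov's inequality and symmetry, with probability at least $3/8$ we have both $\|g^\perp\|^2\ge1/2$ and $\langle x_t,g^\perp\rangle\le0$. Projecting onto $g^\perp$ then gives $\|x_t-\theta\|^2\ge\rho^2/2$. With probability at least $1/4$, this occurs together with $\theta\in\mathcal N(a)$.

There are at least $\min\{T,j/8\}$ such rounds, so

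$$\mathfrak R^\star\ge c\min\{T,j\}\,ja_j^2/\ln(es).$$

This also holds for $j=1$, since $\mathfrak R^\star\ge1$. Divide by $j$ and sum. ∎

**Lemma 15 (Search).** Let $k\le s$ and $k<d$. Suppose the first $n$ variances equal $\varsigma^2\ge5000\,nm_ka_k^2/(d-k)$. Then every policy has expected regret at least $nm_k/8$ on some signed permutation of $a$.

*Proof.* Keep $a_1,\dots,a_{k-1}$ in place. Put $a_k,\dots,a_d$ in positions $\pi(k),\dots,\pi(d)$, where $\pi$ is a uniform permutation of $\{k,\dots,d\}$, and give them independent uniform signs.

Suppose $\mathbb E\mathcal R_n<nm_k/8$. With $W_l=\sum_{t\le n}x_{t,l}^2$, we have

$$\mathbb E\sum_{l\ge k}W_l\le4\,\mathbb E\mathcal R_n+2nm_k\le2.5\,nm_k .$$

Let $h=\varsigma^2/(100a_k^2)$, and fix $i\in\{k,\dots,s\}$. By averaging, some $j\ge k$ with $j\ne i$ satisfies $\mathbb EW_{\pi(j)}\le h/20$.

Let $\tau$ be the first round at which the accumulated sum of $x_{t,\pi(i)}^2+x_{t,\pi(j)}^2$ exceeds $h$. For fixed positions, consider the experiment that ends after round $n$, or earlier once $x_\tau$ has been chosen but not yet played.

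Apply (4) to this stopped experiment. Two parameters that differ only at these two positions have laws within total variation

$$\frac{\sqrt h\,\|\theta-\theta'\|}{2\varsigma}=\frac{\|\theta-\theta'\|}{20a_k}.$$

Exchanging the two signed entries thus changes probabilities by at most $0.15$. Flipping the sign of entry $i$ changes them by at most $0.1$. Both operations preserve the prior and the stopping rule.

Let $G_i$ be the event that $\tau\le n$ and $\sum_{t\le\tau}x_{t,\pi(i)}^2>h/2$, and define $G_j$ likewise. Markov's inequality gives $\Pr(G_j)\le0.1$. The exchange gives $\Pr(G_i)\le\Pr(G_j)+0.15$. Since $\{\tau\le n\}\subseteq G_i\cup G_j$, we get $\Pr(\tau>n)\ge0.65$.

Put $Z=\theta_{\pi(i)}\sum_{t\le n}x_{t,\pi(i)}$. The sign flip gives

$$\Pr(\tau>n,\ Z>0)\le\Pr(\tau>n,\ Z<0)+0.1 .$$

Hence $\Pr(Z\le0)\ge0.275$. On this event, coordinate $\pi(i)$ contributes at least $na_i^2/2$ to the regret. Summing over $i$ gives $\mathbb E\mathcal R_n>nm_k/8$, a contradiction. ∎

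**Proof of Theorem 6.** Lemmas 13 and 14 give $\Psi_{\rm est}\le C\ln^2(es)\,\mathfrak R^\star+\sqrt V$. Splitting cases according to whether $Ta_k^2\ge\sqrt V$, Lemma 13 also gives

$$\mathfrak R^\star\ge c\min\{Tm_k,\ (k-1)\sqrt V\}\qquad(2\le k\le s).\tag{5}$$

With $k=2$, this absorbs the term $\sqrt V$ when $m_2=1-a_1^2\ge\sqrt V/(2T)$.

Let $A$ be the $k$-th term in the maximum defining $\Psi_{\rm search}$. It remains to show that $\mathfrak R^\star\ge cA$.

If $k>d/2$, then $k\ge2$ and $A\le\min\{Tm_k,d\sqrt V\}$, so (5) suffices.

If $k\le d/2$, put $n=\lfloor10^{-4}A/m_k\rfloor$ and $\varsigma^2=Aa_k^2/d$. When $n=0$, we have $A<10^4\le10^4\,\mathfrak R^\star$. When $n\ge1$, the three entries of the minimum defining $A$ give $n\le T$, $\varsigma\le\sigma$ and $n\varsigma^2\le V$. So variance $\varsigma^2$ for $n$ rounds, followed by zeros, is admissible. It meets the condition of Lemma 15, which yields $\mathfrak R^\star\ge nm_k/8\ge cA$. ∎

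## D Omitted Proofs in Section 4.2 (Unknown Norm)

**Proof of Theorem 7.** By Lemma 11, Theorem 4 applies to the normalized problem with $D=d$. Multiply its bound by $\nu$. ∎

**Proof of Proposition 8.** Since $\|\theta_0\|\ge1/2$, Definition 2 shows that some $i$ outside the support has

$$\mathbb E_{\theta_0}\sum_tx_{t,i}^2\le\frac{4R}{d-s}.$$

Choose a sign $\chi$ such that $\chi\sum_tx_{t,i}\le0$ has probability at least $1/2$ under $\theta_0$. Let $\theta'=\theta_0+\chi\alpha e_i$. This vector lies in $\Theta_\gamma$ because $(1-\gamma)^2+\alpha^2\le1$.

By (4), $\mathrm{KL}(P_{\theta_0}\|P_{\theta'})\le1/8$. The same event therefore has probability at least $1/4$ under $\theta'$. On it, coordinate $i$ contributes regret at least $T\alpha^2/4$. ∎

**Lemma 16.** In a normalized problem with $V=\sigma^2T>0$,

$$\Psi\ge\min\{T,\ \sigma\sqrt T+d\sigma^2\},\qquad M_\lambda\le\Big(1+\frac{T\lambda^2}{d\sigma^2}\Big)\Psi .$$

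*Proof.* The third entry of each minimum in $\Psi_{\rm search}$ is now the geometric mean of the first two, so it can be omitted. Taking $k=1$ gives $\Psi_{\rm search}\ge\min\{T,d\sigma^2\}$. Together with (2), this proves the first claim.

If $M_\lambda>0$, take the first $k$ with $a_k^2\le\lambda$. This gives $\Psi\ge\min\{M_\lambda,d\sigma^2/\lambda\}$. Since $M_\lambda\le T\lambda$, the second claim follows. ∎

**Proof of Theorem 9.** Put $B=d+\sqrt T$ and

$$Q=(dT/B^2)^{1/3}\asymp\min\{d,\,T/d\}^{1/3}.$$

*Upper bound.* We measure regret and complexity in the normalized problem, whose noise level is $1/\nu$. Take $\delta=1/T$, so that failure events contribute $O(1)=O(\Psi)$ in expectation.

We first achieve ratio $\widetilde O(1+Q)$ on all of $\Theta_1$, in three steps.

1. Call Halve$(e_1,2)$ with SlopeTest. By Lemma 12 this costs $\widetilde O(\Psi+d/\nu^2)$. It returns $w$ with $\langle w,\theta^*\rangle\in[\nu/2,\nu]$.

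2. Play $w$ until the average $\hat\nu$ of its $n$ unnormalized observations is at least $4\sqrt{2L/n}$. With probability at least $1-\delta$, every running average is within $\sqrt{2L/n}$ of its mean. This step then takes $O(L/\nu^2)$ rounds, and if it ends by round $T$ it gives $\hat\nu\in[2\nu/5,4\nu/3]$.

3. Run Algorithm 1 with SlopeTest and floor
$$\lambda=\min\Big\{\frac1{12},\ \frac d{(1+Q)B\hat\nu}\Big\}.$$

The testing term in Theorem 4 is at most

$$\frac d{\nu^2\lambda}=O\Big((1+Q)\Big(\frac{\sqrt T}\nu+\frac d{\nu^2}\Big)\Big).$$

Up to logarithms, this also covers the terms other than $\Psi$ in steps 1 and 2. The regret never exceeds $2T$, so by Lemma 16 these terms contribute $\widetilde O((1+Q)\Psi)$.

Next, $T\lambda^2\nu^2/d=O(Q^3/(1+Q)^2)=O(Q)$. Lemma 16 then gives $M_\lambda=O((1+Q)\Psi)$. The ratio is therefore $\widetilde O(1+Q)$.

If $\gamma\le1/1728$, Theorem 5 and Lemma 16 give the alternative ratio $\widetilde O(1+\gamma^2T/d)$. For larger $\gamma$, we already have $Q\le(T/d)^{1/3}=O(1+\gamma^2T/d)$.

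*Lower bound.* The constant sequence $\sigma_t\equiv1$ attains the supremum in $\mathfrak R^\star$, because an informed policy can add noise to any quieter sequence. Theorem 6 at $(e_1+e_2)/\sqrt2$ therefore shows that the ratio is at least an absolute constant.

It remains to treat $\gamma>0$. By monotonicity we may assume $\gamma\le1/2$. Suppose a policy has ratio at most $K$, where $K\ge1$.

At $\theta_0=(1-\gamma)(e_1+e_2)/\sqrt2$ we have

$$\Psi(\theta_0)\le\tfrac32+2\sqrt T+4d\le5B,$$

so the regret there is at most $5KB$. Since $d-2\ge d/3$, Proposition 8 applies with

$$\alpha^2=\min\Big\{\gamma,\ \frac d{240KB}\Big\}.$$

It gives a 3-sparse $\theta'\in\Theta_\gamma$ with regret at least $T\alpha^2/16$. The smallest nonzero magnitude of $\theta'$ is $\alpha$, so

$$\Psi(\theta')\le3+3\sqrt T+d/\alpha^2\le2d/\alpha^2 .$$

Hence $K\ge T\alpha^4/(32d)$. If $\alpha^2=\gamma$, this says $K\ge\gamma^2T/(32d)$. Otherwise it says $K^3\ge cQ^3$. Together with the constant lower bound, this proves the theorem. ∎
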